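# Two Laws Govern Products of Complete Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An isometry between products of metric spaces says something about the factors, but less than one might expect. Answering a question of Ulam, Lytchak recently found non-isometric complete spaces with isometric squares. This leaves open which cancellation and root-extraction rules do hold for complete spaces. We determine all of them. We prove that a finitely generated commutative monoid is realized by products of complete metric spaces if and only if it satisfies two laws, *antisymmetry* and *separativity*. Closed convex subsets of Hilbert space always suffice. As a consequence, we settle the generalized Ulam problem for complete spaces: the exponents $m$ with $A^m\cong B^m$, if there are any, are the multiples of a single integer $n$, and every $n$ occurs. Thus any two coprime powers determine a complete space, while no single exponent above one does so in general. We also prove an analogue of slot identifiability, a principle from object-centric representation learning, for spaces with a continuum of slots.

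## 1 Introduction

Splitting a space into a product is most useful when the product remembers its factors. In Problem 77(b) of the Scottish Book, Ulam asked whether metric spaces with isometric squares are isometric (Mauldin, 1981). The same question for $n$th powers is the *generalized Ulam problem*, which Moszyńska (1992) formulated for compact spaces. Both are instances of the *representation problem*: which commutative monoids arise from a given class of spaces under products (Ketonen, 1978; Trnková, 1990)?

Ulam's original question is now well understood. Fournier (1971) gave an incomplete counterexample. Lytchak (2026) proved that pointed complete spaces have unique roots. He also constructed two non-isometric closed subsets of Hilbert space with isometric squares.

Yet this counterexample does not tell us which rules survive without base points. It rules out unique roots for even exponents, but does not decide whether $A^3\cong B^3$ implies $A\cong B$, or whether $A^2\cong B^2$ and $A^3\cong B^3$ together do. Here we answer every question of this form.

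We take our terminology from the approach of Brady et al. (2023) to identifying objects in images. They cut one decomposition along a competing one. If both are *compositional* and the pieces are *irreducible*, the map between them must permute the pieces, called *slots*, and act on each separately. For metric spaces, a similar principle turns an isometry into a rearrangement of slots. The laws of products then depend on which rearrangements can be made measurably and at finite cost.

**Structure and Main Contributions.** In §2 we define slots for metric spaces and build convex sets with a continuum of irreducible slots. In §3 we solve the representation problem for finitely generated monoids (Thm. 1). We deduce the list of all valid rules (Cor. 1) and the solution of the generalized Ulam problem for complete spaces (Cor. 2). The constructions rest on a slot identifiability theorem (Thm. 2). We discuss earlier work in §4 and give examples in §5.

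**Notation.** Metric spaces are nonempty, $\cong$ means isometric, and $A\times B$ carries the metric $(d_A^2+d_B^2)^{1/2}$. We write $\mathcal M$ for the isometry types of complete spaces, with the product written as $+$ and the one-point space as $0$. In a commutative monoid, $a\le b$ means that $a+c=b$ for some $c$. We set $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$.

## 2 Product Model

### 2.1 Slots and Compositionality

A metric space $X$ has no Jacobians, so we linearize its squared distance. On finitely supported functions $X\to\mathbb R$ with sum zero, consider the bilinear form
$$\langle\alpha,\beta\rangle=-\tfrac12\sum_{x,y}\alpha(x)\beta(y)\,d(x,y)^2 .$$
Let $V=V(X)$ be the quotient by its radical. The form on $V$ is nondegenerate but may be indefinite. We write $|v|^2=\langle v,v\rangle$.

Fix $o\in X$ and identify $x$ with the class of $\delta_x-\delta_o$. Then $X$ contains $0$, spans $V$, and satisfies $|x-y|^2=d(x,y)^2$.

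**Definition 1 (Slot).** A *slot* of $X$ is a self-adjoint idempotent linear map $P:V\to V$ such that $y+P(x-y)\in X$ for all $x,y\in X$. Its *factor* is $PX\subseteq X$.

If $P$ is a slot, so is $1-P$, and $X\cong PX\times(1-P)X$. Conversely, taking marginals identifies $V(X_1\times X_2)$ with the orthogonal sum $V(X_1)\oplus V(X_2)$, and both coordinate projections are slots. An isometry induces a form-preserving linear isomorphism. By conjugation, it carries slots to slots with isometric factors.

**Definition 2 (Compositionality).** Two slots $P,Q$ are *compositional* if their *contrast* $PQ-QP$ is zero.

For two lines in the plane at angle $\theta$, the contrast has norm $|\cos\theta\sin\theta|$. This is the product of the sensitivities of one coordinate to two competing slots, as in the contrast function of Brady et al. (2023). We call $X$ *reduced* if
$$L(X)=\{w\in V: X+\mathbb Rw=X\}$$
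is zero. In a reduced complete space, any two slots are compositional (Prop. 1).

### 2.2 Trees and Irreducibility

Our irreducible building blocks are convex hulls of weighted trees. We take the trees from a measurable family.

**Definition 3 (Treeing).** A *treeing* is an acyclic Borel graph of bounded degree on a standard finite measure space $(\Omega,\nu)$, such that every Borel partial injection that keeps each point in its component preserves $\nu$. A *circulation* is a measurable antisymmetric function $F$ on oriented edges with $\sum_{y\sim x}F(x,y)=0$ for almost every $x$. It is *integrable* if $\int\sum_{y\sim x}|F(x,y)|\,d\nu(x)<\infty$.

We use the following result.

**Fact (Kun, 2021, Thm. 1).** *For every $n\ge2$ there is an $n$-regular treeing on a probability space, with a measurable bipartition, in which every integrable circulation vanishes almost everywhere.*

Let $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_r$ be a disjoint union of such treeings, of degrees $n_1,\dots,n_r$. After removing an invariant null set, the bipartitions $\Omega_i=\Omega_i^0\sqcup\Omega_i^1$ are Borel. Write $T_x$ for the component of $x$.

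Choose a Borel injection $\omega$ from the edges into a Cantor set of algebraically independent numbers in $[1,2]$. For any edges $e,e',f,f'$ and any $c>0$, comparing the monomials $\omega(e')\omega(f)$ and $\omega(f')\omega(e)$ gives
$$e\ne f,\quad \omega(e')=c\,\omega(e),\quad \omega(f')=c\,\omega(f)\quad\Longrightarrow\quad e'=e. \tag{1}$$

For an antisymmetric function $v$ on the oriented edges of a component $T$, put $\|v\|^2=\sum_e\omega(e)v(e)^2$, counting each edge once. For $x\in T$, let $w_x$ be the indicator of the oriented edges that point towards $x$. Then $\|w_x-w_y\|^2$ is the weighted tree distance $d_\omega(x,y)$.

Let $K_T$ consist of the functions $u$ from oriented edges of $T$ to $[0,1]$ that lie at finite distance from the $w_x$ and satisfy
$$u(x,y)+u(y,x)=1,\qquad \sum_{y\sim x}u(x,y)\le1 \tag{2}$$
at every edge and vertex.

**Definition 4 (Section Space).** For Borel $k:\Omega\to\mathbb N\cup\{\infty\}$, let $S_k=\{(x,j)\in\Omega\times\mathbb N:j<k(x)\}$. Give it the measure $m=\nu\times\text{counting}$, and set $\pi(x,j)=x$. The space $K(k)$ consists of the measurable families $u_s\in K_{T_{\pi s}}$, $s\in S_k$, modulo null sets, such that
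$$\int\|u_s-w_{\pi s}\|^2\,dm(s)<\infty .$$
Its metric is given by $d(u,v)^2=\int\|u_s-v_s\|^2\,dm(s)$.

A Borel linear order on $\Omega$ gives isomorphisms $\iota_x$ from the rooted $n_i$-regular tree onto $(T_x,x)$, Borel in $x\in\Omega_i$. In these coordinates, $u\mapsto(u_s-w_{\pi s})_s$ identifies $K(k)$ with a closed convex subset of a separable weighted $L^2$ space, and hence of $\ell^2$. Since its coordinates are bounded, $K(k)$ is reduced.

## 3 Theory: The Laws of Products

**Definition 5 (Realizability).** A commutative monoid $M$ is *realizable* in a class of complete spaces if there is an injective monoid homomorphism $M\to\mathcal M$ whose values are types of spaces in that class.

The two laws are
$$a+b+c=a\ \Longrightarrow\ a+b=a, \tag{L1}$$
$$2a=a+b=2b\ \Longrightarrow\ a=b. \tag{L2}$$
Law (L1) says that $\le$ is antisymmetric, and (L2) is called separativity. Our main result follows; Appx. A contains all proofs.

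**Theorem 1.** *For a finitely generated commutative monoid $M$, the following are equivalent:*

1. *$M$ is realizable by complete metric spaces;*
2. *$M$ is realizable by closed convex subsets of $\ell^2$;*
3. *$M$ satisfies (L1) and (L2).*

**Proof Sketch.** After removing a Hilbert factor, the slots of a complete space form a Boolean algebra with many measures, and isometries rearrange this algebra. Finitely many isometries of factors can always be pasted together. Infinitely many may move a point an infinite distance. To prove (L2), we therefore build a rearrangement that uses only boundedly many compositions of the given isometries.

For the converse, we embed $M$ in a finite product of elementary monoids and realize that product by section spaces. An unwanted isometry would rearrange slots along the trees and produce a nonzero integrable circulation.

**Implications for Cancellation and Roots.** A *rule* is an implication from finitely many equations between finite products of unknown spaces to another such equation.

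**Corollary 1.** *A rule holds for all complete metric spaces if and only if it follows from (L1), (L2) and the axioms of commutative monoids. Every other rule fails for closed convex subsets of $\ell^2$.*

**Corollary 2.** *For complete spaces $A,B$, the set $\{m\ge1:A^m\cong B^m\}$ is either empty or equal to $\{n,2n,3n,\dots\}$ for some $n\ge1$. Every $n$ occurs with closed convex $A,B\subseteq\ell^2$.*

**Identifying a Continuum of Slots.** The negative statements above rest on our second theorem. It identifies the slots up to a measurable permutation, and it also limits how far that permutation can move them.

**Theorem 2 (Slot Identifiability).** *Let $\Psi:K(k)\to K(k')$ be a surjective isometry. Then there are a measure-preserving bijection $\varphi:S_k\to S_{k'}$, modulo null sets, and isometries $\psi_s$ of the fibres such that, for each $u$, $(\Psi u)_{\varphi s}=\psi_s(u_s)$ almost everywhere. For almost every $s$, the vertices $\pi s$ and $\pi\varphi s$ lie in the same tree, and*
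$$\int d_\omega(\pi s,\pi\varphi s)\,dm(s)<\infty. \tag{3}$$

## 4 Related Work

**Product Decompositions.** Foertsch and Lytchak (2008) extended de Rham's decomposition theorem to geodesic spaces of finite affine rank. Foertsch, Lytchak and Soultanis (2025) split off the Hilbert factor of an arbitrary complete space. Lytchak (2026, Thm. 7.1) showed that Hilbert factors are the only source of non-uniqueness of irreducible factors. Our Lemma 1 and Prop. 1 are the versions of this structure theory that we need. We prove them to keep the paper self-contained and do not claim them as new.

**Roots and Representations.** The closest results are Lytchak's counterexample for squares and his uniqueness theorem for pointed spaces (2026, Thms. B and C). Ishiki (2026) studies cancellation and roots for compact spaces. We know of no earlier proof of (L2) for complete spaces, and of no complete counterexample for an odd exponent. In other settings even (L1) fails. Every countable commutative semigroup is represented by products of countable Boolean algebras (Ketonen, 1978), and Trnková (1990) proves representation theorems for metric spaces under the maximum product metric.

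**Measurable Combinatorics.** Laczkovich (1988) found a 2-regular graph with no measurable perfect matching, and Truss (1990) showed that cancellation can fail for equidecomposability types. Odd degree requires a different source, because regular hyperfinite bipartite graphings of odd degree have measurable perfect matchings (Bowen et al., 2021). This is why we need Kun's treeings. Lemma 3 is a form of measurable sinkless orientation, a known phenomenon (see Conley et al., 2016), for which we give a direct proof. Lemma 7 goes back to Hewitt and Zuckerman (1956). The reduction in Step 4 of Prop. 2 is standard for refinement monoids (Ara et al., 1998).

**Slot Identifiability.** Brady et al. (2023) treat finitely many slots and diffeomorphisms, and they assume compositionality. Our Thm. 2 parallels their result, with additivity of squared distance replacing additivity of Jacobian rank. Their lemmas do not apply here directly. In their setting the permutation of slots is a harmless ambiguity. With a continuum of slots, the constraint (3) on this permutation is what distinguishes our spaces.

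## 5 Examples

**An Explicit Treeing.** For $n=2$, an example in the style of Laczkovich (1988) suffices. Fix an irrational $\alpha$, and remove from $\mathbb R/\mathbb Z$ the countably many $t$ with $2t\in\mathbb Z\alpha$. Take the pairs $\{t,-t\}$ and $\{t,\alpha-t\}$ as vertices, and let each $t$ be an edge from the first pair to the second. A circulation satisfies $F(-t)=-F(t)=F(\alpha-t)$. It is therefore invariant under rotation by $\alpha$, hence constant almost everywhere, and hence zero.

**Cubes.** On a 3-regular treeing from §2.2, let $A=K(1_{\Omega^0})$ and $B=K(1_{\Omega^1})$. The space $A$ has one slot for each vertex on one side, and $B$ has one for each vertex on the other. Both cubes have one slot for each edge, so $A^3\cong B^3$. By Prop. 3, $A\not\cong B$, and $A^2$, $A\times B$ and $B^2$ are pairwise non-isometric.

## 6 Discussion

**Limitations of Theory.** Our results concern complete spaces and the Euclidean product metric. The nontrivial section spaces are unbounded and infinite-dimensional. Smaller classes, such as compact spaces, obey further laws.

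**Extensions of Theory.** Finite generation suffices to decide every rule, because a rule has finitely many unknowns. We do not know whether every countable monoid satisfying (L1) and (L2) is realizable.

**Concluding Remarks.** Roots of complete spaces can fail to be unique at every exponent above one, even for convex sets. Nevertheless, antisymmetry and separativity always hold, and they imply every other valid rule.

## A Proofs

**Notation.** We keep the identification $0\in X\subseteq V$. For $x,y\in X$,
$$\langle x,y\rangle=\tfrac12\big(d(x,0)^2+d(y,0)^2-d(x,y)^2\big).$$
The triangle inequality gives $|\langle x,y\rangle|\le|x||y|$ on $X$. The formula also shows that convergence in $X$ implies *weak convergence*, meaning convergence of the pairing with each $v\in V$. Weak limits are unique by nondegeneracy.

We use two results of Kechris et al. (1999, §4): a Borel graph of degree at most $\Delta$ has a Borel proper $(\Delta+1)$-colouring, and it has a Borel maximal independent set.

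### A.1 The Algebra of Slots

We first remove the Hilbert factor.

**Lemma 1.** *Every complete $X$ is isometric to $L(X)\times X^\circ$, where $L(X)$ is a Hilbert space and $X^\circ$ is reduced and complete. Both factors are isometry invariants, and both constructions commute with finite products.*

*Proof.* The set $L=L(X)$ is a linear subspace contained in $X$, so the form is positive definite on it. Suppose that $w_j\in L$ converges to $w\in X$. For $x\in X$ and $\lambda\in\mathbb R$, the sequence $x+\lambda w_j$ is Cauchy in $X$ with weak limit $x+\lambda w$. Thus $x+\lambda w\in X$. Hence $w\in L$, and $L$ is a Hilbert space.

Each functional $\langle v,\cdot\rangle$ is bounded on $L$, so there is an orthogonal projection $\Pi:V\to L$. It is a slot by the definition of $L$. Put $X^\circ=(1-\Pi)X$. The definition also gives $L(X_1\times X_2)=L(X_1)\oplus L(X_2)$. This shows that $X^\circ$ is reduced and that both constructions commute with products. Isometries preserve $L$, and hence $\Pi$. ∎

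Next, we show that the contrast vanishes on reduced spaces.

**Proposition 1.** *Let $X$ be reduced and complete. Its slots commute and form a complete Boolean algebra $\mathfrak B$. For each $x\in X$, the function $\mu_x(P)=|Px|^2$ is a completely additive finite measure on $\mathfrak B$. Every nonzero slot has positive measure for some $x$.*

*Proof.* **Step 1: the contrast produces translations.** Let $G=\{g\in V:X+g=X\}$. This is an additive group contained in $X$, and it is closed by the argument of Lemma 1. Every slot $P$ preserves $G$, because $x\pm Pg=x+P((x\pm g)-x)\in X$.

Let $P,Q$ be slots and $x,y,z\in X$. The points
$$z_1=Pz+(1-P)x,\qquad z_2=Pz+(1-P)y,\qquad z_3=z_2+Q(z_1-z_2)$$
lie in $X$. Hence so does
$$z+P(z_3-z)=z+PQ(1-P)(x-y).$$
Since $x$ and $y$ can be exchanged, $PQ(1-P)(x-y)\in G$. The same holds with $1-P$ in place of $P$. Subtracting, we find that $J=PQ-QP$ maps $X$ into $G$.

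**Step 2: the contrast vanishes.** Let $H$ be the real span of $G$. For $x\in X$, the inequalities
$$\langle h,h\rangle\ge0,\qquad \langle h,x\rangle^2\le\langle h,h\rangle|x|^2$$
hold for $h\in G$. They extend to rational combinations by homogeneity, and to $H$ by continuity in the coefficients. So $H$ is an inner product space in which norm convergence implies weak convergence in $V$.

On $H$, both $P$ and $Q$ are orthogonal projections. Since $J=\frac14[2P-1,2Q-1]$, the operator $C=-J^2=J^*J$ satisfies $0\le C\le\frac14$ on $H$.

For $\lambda\in\mathbb R$, consider the classical rounded Bernstein polynomials
$$p_N(s)=\sum_{j=1}^N\Big\lfloor\lambda\tbinom{N-1}{j-1}\Big\rfloor s^j(1-s)^{N-j}.$$
They have integer coefficients, and on $[0,\frac14]$,
$$|p_N(s)-\lambda s|\le\sum_{j=1}^Ns^j(1-s)^{N-j}\le N^{-1}+4^{-N}.$$
For $g\in G$, the vectors $p_N(C)g\in G$ therefore converge in norm to $\lambda Cg$. By completeness and uniqueness of weak limits, $\lambda Cg\in G$. Hence $Cg\in L(X)=0$, and so $Jg=0$.

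Taking $g=Jx$ gives $|Jx|^2=-\langle J^2x,x\rangle=0$. Since $Jx\in X$, we get $Jx=0$. Thus $J=0$.

**Step 3: completeness.** Products of commuting slots are slots, so $\mathfrak B$ is a Boolean algebra. Let $(P_i)$ be an increasing net of slots. For $x,y\in X$, the numbers $|P_i(x-y)|^2$ increase and are at most $d(x,y)^2$. By orthogonality, $y+P_i(x-y)$ is a Cauchy net in $X$.

Hence $P_i$ has a pointwise weak limit $P$. It is linear and self-adjoint, and $y+P(x-y)\in X$. We have $PP_i=P_i$, so $P_iP=P_i$ by taking adjoints, and therefore $P^2=P$. If $Q\ge P_i$ for all $i$, then $PQ=P$. So $P$ is the supremum, and $\mu_x(P)=\sup_i\mu_x(P_i)$. The last assertion holds because $X$ spans $V$. ∎

Write $t(P)\in\mathcal M$ for the type of $PX$. The function $t$ is additive on disjoint slots and invariant under isometries of $X$.

### A.2 The Two Laws

We represent slots by sets, so that we can argue with points.

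**Lemma 2.** *Let $X$ be reduced and complete. Let $\Gamma$ be a countable group of isometries of $X$, and $\mathfrak B_0\subseteq\mathfrak B$ a countable $\Gamma$-invariant subalgebra with Stone space $Z$.*

*(a) The identification of the clopen subsets of $Z$ with $\mathfrak B_0$ extends to an equivariant $\sigma$-homomorphism $\rho$ from the Borel sets of $Z$ to $\mathfrak B$.*

*(b) There is a partition of $1\in\mathfrak B$ into invariant slots $E$, each with a finite Borel measure $\mu_E$ on $Z$ such that $\mu_E(S)=0$ if and only if $E\wedge\rho(S)=0$.*

*Proof.* (a) Let $\hat Z$ be the Stone space of $\mathfrak B$. By the Loomis–Sikorski theorem, the identification of its clopen sets with $\mathfrak B$ extends to a $\sigma$-homomorphism on the $\sigma$-algebra they generate. Compose it with the pullback along $\hat Z\to Z$. The space $Z$ is compact metrizable, and its clopen sets generate its Borel sets. The extension is thus unique, which gives equivariance.

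(b) Let $E'\ne0$ be invariant, and choose $x$ with $\mu_x(E')>0$. Enumerate $\Gamma=\{g_1,g_2,\dots\}$, and set
$$\mu(P)=\sum_j2^{-j}\mu_x(E'\wedge g_jP).$$
This measure is completely additive, and its family of null slots is invariant. The complement $E$ of its largest null slot is therefore invariant, nonzero and below $E'$. Take $\mu_E=\mu\circ\rho$. A maximal disjoint family of such $E$ is the required partition. ∎

The next lemma resolves competition for shared resources. It does not require an invariant measure.

**Lemma 3.** *Let $U,Y$ be standard Borel spaces, $\mu$ a finite Borel measure on $U$, and $r:U\times[3]\to Y$ a Borel map that is at most two-to-one. Then there are a conull Borel set $U'\subseteq U$ and a Borel map $i:U'\to[3]$ such that $z\mapsto r(z,i(z))$ is injective.*

*Proof.* Call $(z,1),(z,2),(z,3)$ the *ports* of $z$. Pair two ports if they have the same image under $r$. We must choose one port of almost every point, never choosing both members of a pair.

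We eliminate points in rounds. We maintain a Borel set of active points and a partial pairing of their ports. Every port is either *settled*, as chosen or unchosen, or *tied* to an active port, with its status declared equal or opposite to the status of that port. Initially all points are active and each port is tied to itself.

In one round, join distinct active points that have paired ports, and take a Borel 4-colouring of this graph. There are a colour class $I$ and an index $j$ such that the ports tied to $I\times\{j\}$ make up at least $1/12$ of the unsettled ports, measured by $\mu\times\text{counting}$. Eliminate each $z\in I$ as follows. Settle $(z,j)$ as unchosen, and let $p,q$ be the other two ports of $z$.

- If one of $p,q$ is unpaired or is paired with a port of $z$, settle the first such port as chosen and the other as unchosen.
- Otherwise their partners $p',q'$ belong to points outside $I$. Declare $p$ opposite to $p'$ and $q$ equal to $p'$. Then pair $p'$ with $q'$.

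All other partners of eliminated ports become unpaired. Settlements and ties are passed on to the ports that were tied to eliminated ports.

After $N$ rounds, the unsettled ports have measure at most $3\mu(U)(11/12)^N$. Hence the set $U'$ of points whose three ports are eventually settled is conull. Each such point has exactly one chosen port.

By induction on the rounds, every original pair is in one of three states:

1. one member is settled as unchosen;
2. its members have been declared opposite;
3. its members are tied, with equal status, to the two members of a current pair.

Indeed, a current pair affected by an elimination either receives an unchosen member, or is $\{p,p'\}$ and becomes opposite, or is $\{q,q'\}$ and is replaced by $\{p',q'\}$. State 3 is impossible once both members are settled. So no original pair has both members chosen. ∎

**Proposition 2.** *$\mathcal M$ satisfies (L1) and (L2).*

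*Proof.* Hilbert spaces are classified by their dimensions, and cardinal addition satisfies both laws. By Lemma 1, it suffices to treat reduced spaces. Their factors and finite products are again reduced.

**Step 0: a point model.** Given reduced types $a,b,c$, take a space of type $a+b+c$ and let $X$ be its square. The first copy has disjoint slots $P_A,P_B,P_C$ of types $a,b,c$.

Suppose that two slots $P,Q$ of the first copy have the same type. Then an isometry of $X$ carries $P$ to $Q$: swap the factor of $P$ with the factor of the second copy of $Q$, and then swap the two copies.

So finitely many equations and inequalities between such types are witnessed by finitely many isometries of $X$. Let $\Gamma$ be the group they generate, and apply Lemma 2 to the invariant subalgebra generated by $P_A,P_B,P_C$. We get disjoint clopen sets $A,B,C\subseteq Z$, and relations between the slots become exact relations between these sets. The function $t\circ\rho$ is finitely additive and $\Gamma$-invariant on Borel sets. We use a fresh model in each of Steps 1–3.

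**Step 1: antisymmetry.** Suppose $a\le b\le a$. There are $f,g\in\Gamma$ with $fA\subseteq B$ and $gB\subseteq A$. As in the Cantor–Bernstein theorem, put $S=\bigcup_{j\ge0}(gf)^j(A\setminus gB)$. Then $B=fS\sqcup g^{-1}(A\setminus S)$, so $a=b$. This proves (L1).

**Step 2: if $a+c=b+c$, then $a+c'=b+c'$ for some $c'$ with $3c'\le c$.** Let $f\in\Gamma$ map $A\sqcup C$ onto $B\sqcup C$. Let $D$ be the set of $z$ such that $z,fz,f^2z$ are distinct points of $C$. Join two points of $D$ if their triples meet. This graph has degree at most four. Let $C'$ be a Borel maximal independent set in it.

The sets $C',fC',f^2C'$ are disjoint, so $c'=t(\rho C')$ satisfies $3c'\le c$. Any five distinct consecutive points of an $f$-orbit that lie in $C$ include a point of $C'$, by maximality applied to the middle point.

Starting in $A\sqcup C'$, the forward orbit therefore reaches $B\sqcup C'$ after between one and five steps. Otherwise its next five points would lie in $C\setminus C'$. They would be distinct, since a repetition would put the starting point among them. The same argument applies backwards from $B\sqcup C'$.

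So the first-arrival map is a bijection $A\sqcup C'\to B\sqcup C'$, given on Borel pieces by $f,\dots,f^5$. Hence $a+c'=b+c'$.

**Step 3: if $a+c=b+c$, $3c\le a$ and $3c\le b$, then $a=b$.** Let $f$ be as in Step 2. Choose $\tau_i,\sigma_i\in\Gamma$, $i\in[3]$, such that the $\tau_iC$ are disjoint subsets of $A$ and the $\sigma_iC$ are disjoint subsets of $B$. Call $x\in A$ *direct* if $fx\in B$, and call $y\in B$ *direct* if $f^{-1}y\in A$. Fix a slot $E$ from Lemma 2(b).

*Step 3.1.* We construct Borel injections $\tau:C\to A$ and $\sigma:C\to B$. Let $C_1$ be the set of $z\in C$ for which some $\tau_iz$ and some $\sigma_jz$ are not direct. For $z\in C_1$, let $\tau z$ and $\sigma z$ be the first such points.

For $z\in C_2=C\setminus C_1$, all $\tau_iz$ are direct or all $\sigma_iz$ are direct. Put $r(z,i)=\tau_iz$ in the first case, and $r(z,i)=f^{-1}\sigma_iz$ otherwise. The map $r$ is at most two-to-one, and its values are direct points of $A$. Apply Lemma 3 with the measure $\mu_E$. Discard the $\Gamma$-saturation of the exceptional set, which is $\mu_E$-null. On $C_2$, put $\tau z=r(z,i(z))$ and $\sigma z=f\tau z$.

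Both $\tau$ and $\sigma$ are injective on $C$, because they are injective on each part and their values are direct exactly on $C_2$.

*Step 3.2.* We compose three bijections
$$A\longrightarrow(A\sqcup C)\setminus\tau C\longrightarrow(B\sqcup C)\setminus\sigma C\longrightarrow B .$$
The first sends $\tau z$ to $z$ and fixes all other points. The last sends $z\in C$ to $\sigma z$ and fixes all other points.

For the middle one, first apply $f$. The image is $(B\sqcup C)\setminus(\sigma C_2\sqcup f\tau C_1)$. Since $f\tau C_1\subseteq C$, this image contains $\sigma C_1$. Now replace $\sigma z$ by $f\tau z$ for each $z\in C_1$. The result is exactly $(B\sqcup C)\setminus\sigma C$.

On Borel pieces, the composite agrees with words of length at most eight in $f,\tau_i,\sigma_i$ and their inverses. Let $\Gamma_8$ be this finite set of words. It does not depend on $E$. Modulo $\mu_E$-null sets, we have a partition $(S_g^E)_{g\in\Gamma_8}$ of $A$ such that the sets $gS_g^E$ partition $B$.

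*Step 3.3.* Put $P_g=\bigvee_E\big(E\wedge\rho(S_g^E)\big)$. Each $E$ is invariant, so the $P_g$ partition $P_A$ and the $gP_g$ partition $P_B$. Finite additivity gives
$$a=\sum_{g\in\Gamma_8}t(P_g)=\sum_{g\in\Gamma_8}t(gP_g)=b.$$

**Step 4: separativity.** By Steps 2 and 3, we may cancel $c$ from $a+c=b+c$ whenever $c\le a$ and $c\le b$.

Suppose $2a=a+b=2b$. A space of type $2b$ then has a slot of type $a$. Cutting this slot along the two slots of type $b$, by Prop. 1, gives $a=c_1+c_2$ with $c_1,c_2\le b$. Also $c_1,c_2\le a$. In
$$a+c_1+c_2=b+c_1+c_2$$
we may therefore cancel $c_2$ and then $c_1$. ∎

### A.3 Slot Identifiability

We first recover a tree from its convex set.

**Lemma 4.** *$K_T$ is the closed convex hull of the points $w_x$, and these are exactly its extreme points.*

*Proof.* Root $T$, and record $u$ on the edges pointing away from the root. Then $K_T$ consists of the nonnegative square-summable functions whose outflow at each vertex is at most the inflow, where the root has inflow one. The point $w_x$ is the indicator of the path from the root to $x$.

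Setting $u$ to zero outside a ball preserves these conditions. The truncation is a convex combination of finitely many $w_x$, with coefficients inflow minus outflow. The truncations converge to $u$, which proves the first claim.

The $\{0,1\}$-valued elements are exactly the $w_x$, and they are extreme. Suppose that $\lambda=u(e)\in(0,1)$ for an outward edge $e$. Let $u'$ equal $1$ on the path from the root up to and including $e$, equal $u/\lambda$ beyond $e$, and vanish elsewhere. Both $u'$ and $u''=(u-\lambda u')/(1-\lambda)$ satisfy the conditions above. Since $u=\lambda u'+(1-\lambda)u''$ and $u'\ne u$, the point $u$ is not extreme. ∎

Next comes irreducibility: no slot can cut through the fibres.

**Lemma 5.** *The slots of $K(k)$ are exactly the multiplications by indicators of measurable subsets of $S_k$.*

*Proof.* Here $V$ is the span of the differences of points of $K(k)$ in the ambient Hilbert space. Indicators are slots, because sections can be pasted. Let $P$ be any slot. It is an orthogonal projection of $V$, hence bounded, and it commutes with all indicators by Prop. 1.

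Partition $S_k$ into countably many sets $R$ of finite measure, each lying over one $\Omega_i$. Fix one of them. For a vertex $y$ of the rooted $n_i$-regular tree, let $w^y$ be the section equal to $w_{\iota_{\pi s}(y)}$ for $s\in R$ and to $w_{\pi s}$ elsewhere.

Let $xy$ be an edge of that tree, and put $v=w^y-w^x$. The sections $w^x+Pv$ and $w^x+(1-P)v$ lie in $K(k)$, and their sum is $w^x+w^y$. Wherever $v$ vanishes, this sum is $0$ or $2$, which forces $Pv$ to vanish there too. Hence $Pv=hv$ for a measurable $h:R\to[0,1]$. Since $Pv$ and $(1-P)v$ are orthogonal, $h(1-h)=0$ almost everywhere. Write $h=1_{R_{xy}}$. This set does not depend on the orientation of the edge.

For a path $x,y,z$, the section $w^x+P(w^z-w^x)$ lies in $K(k)$. Over $R$, it has the value $1-1_{R_{xy}}$ on $(y,x)$ and $1_{R_{yz}}$ on $(y,z)$. By (2), $R_{yz}\subseteq R_{xy}$ modulo null sets. Reversing the path gives equality. So all $R_{xy}$ equal a single set $R_*$.

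Since $P$ commutes with indicators, it agrees with $1_{R_*}$ on every vector $1_{R'}(w^y-w^x)$, where $R'\subseteq R$ and $xy$ is an edge. As $R$ varies, these vectors span a dense subspace. Thus $P$ is the indicator of the union of the sets $R_*$. ∎

**Proof of Theorem 2.** By Lemma 5, $\Psi$ induces an isomorphism between the algebras of Borel sets modulo null sets of $S_k$ and $S_{k'}$. For standard Borel spaces, such an isomorphism is induced by a Borel bijection $\varphi$ between conull sets (Kechris, 1995, Thm. 15.10). For all $u,v\in K(k)$ and measurable $R$,
$$\int_R\|u_s-v_s\|^2\,dm(s)=\int_{\varphi R}\|(\Psi u)_{s'}-(\Psi v)_{s'}\|^2\,dm(s').$$
The Radon–Nikodym theorem gives a positive function $c$, independent of $u$ and $v$, such that
$$\|(\Psi u)_{\varphi s}-(\Psi v)_{\varphi s}\|^2=c(s)\|u_s-v_s\|^2\quad\text{for almost every }s. \tag{4}$$

By Lemma 4, the rational convex combinations of the sections $w^y$ from Lemma 5 form a countable family that is dense in every fibre. It contains the base section $(w_{\pi s})_s$. Add to it the $\Psi$-preimages of the corresponding family in $K(k')$.

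For almost every $s$, equation (4) holds for all pairs in this countable family. So $u_s\mapsto(\Psi u)_{\varphi s}$ extends to a surjective similarity
$$\psi_s:K_{T_{\pi s}}\to K_{T_{\pi\varphi s}}.$$
For any other section $u$, applying (4) to $u$ and the members of the family gives $(\Psi u)_{\varphi s}=\psi_s(u_s)$ almost everywhere.

A similarity between convex subsets of Hilbert spaces preserves midpoints, and hence extreme points. By Lemma 4, $\psi_s$ induces a bijection of vertices that multiplies $d_\omega$ by $c(s)$. Two vertices are adjacent exactly when no third vertex lies metrically between them. So this bijection is a tree isomorphism that multiplies every edge weight by $c(s)$.

By (1), it sends every edge to itself, and $c(s)=1$. It fixes every vertex, since all degrees are at least two. Thus $\pi s$ and $\pi\varphi s$ lie in the same tree, and $\psi_s(w_{\pi s})=w_{\pi s}$.

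Splitting $\varphi$ according to the $\mathbb N$-coordinates of $s$ and $\varphi s$, we see from Def. 3 that $\varphi$ preserves $m$. Finally, the image of the base section lies in $K(k')$. This means that $\int\|w_{\pi s}-w_{\pi\varphi s}\|^2\,dm(s)<\infty$, which is (3). ∎

### A.4 Realizing Monoids

For $n\ge2$, let $D_n$ be the quotient of $\mathbb N^2$ by the congruence
$$(p,q)\sim(p',q')\iff p+q=p'+q'\ \text{ and }\ p\equiv p'\pmod n .$$
Let $\overline D_n=D_n\cup\{\infty\}$, where $\infty$ is absorbing.

**Proposition 3.** *Every finite product $\prod_{i=1}^r\overline D_{n_i}$ is realizable by closed convex subsets of $\ell^2$.*

*Proof.* Take $\Omega$ as in §2.2. To an element of the product, assign the space $K(k)$, with $k$ defined as follows. If the $i$th coordinate is represented by $(p,q)$, let $k=p$ on $\Omega_i^0$ and $k=q$ on $\Omega_i^1$. If it is $\infty$, let $k=\infty$ on $\Omega_i$.

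**Step 1: this is a homomorphism.** Reindexing gives $K(k+k')\cong K(k)\times K(k')$, and $K(0)$ is a point. For independence of representatives, it remains to show that
$$K(n_i1_{\Omega_i^0})\cong K(n_i1_{\Omega_i^1}).$$
Number the neighbours of each vertex in a Borel way. Send $(x,j)$ to $(y,l)$ when $y$ is the $j$th neighbour of $x$ and $x$ is the $l$th neighbour of $y$. This is a measure-preserving bijection of the two index sets, and it preserves the fibres. It also preserves the integrability condition, because $\|w_x-w_y\|^2\le2$ and the index sets have finite measure.

**Step 2: it is injective.** Suppose $K(k)\cong K(k')$, and take $\varphi$ from Thm. 2. After discarding a null set of components, $\varphi$ is a bijection over each component. Fix $i$ and write $n=n_i$.

Since $\varphi$ preserves measure, $k$ is infinite on $\Omega_i$ if and only if $k'$ is. Suppose that both are finite, given by $(p,q)$ and $(p',q')$. Regularity gives $\nu(\Omega_i^0)=\nu(\Omega_i^1)$, so $p+q=p'+q'$.

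Let $N(x,y)$ count the $s$ for which the path from $\pi s$ to $\pi\varphi s$ traverses the oriented edge $(x,y)$. Invariance of $\nu$ gives the mass transport identity
$$\int\sum_{y\sim x}N(x,y)\,d\nu(x)=\int\operatorname{dist}(\pi s,\pi\varphi s)\,dm(s),$$
where $\operatorname{dist}$ is the unweighted tree distance. The right side is finite by (3). Hence $F(x,y)=N(x,y)-N(y,x)$ is integrable and integer-valued almost everywhere.

Each path contributes $+1$ to $\sum_yF(x,y)$ at its start and $-1$ at its end. So this sum equals $k(x)-k'(x)$, which is $p-p'$ on $\Omega_i^0$ and $-(p-p')$ on $\Omega_i^1$.

Let $F_0$ be antisymmetric, with the value $(p-p')/n$ on every edge oriented from $\Omega_i^0$ to $\Omega_i^1$. Then $F-F_0$ is an integrable circulation on $\Omega_i$, so it vanishes almost everywhere. Since $F$ is integer-valued, $n$ divides $p-p'$. ∎

The rest is algebra. We first draw one consequence from each law.

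**Lemma 6.** *Let $F$ be a finitely generated commutative monoid satisfying (L1), and let $z\mapsto\bar z$ be its map to its group of differences $G_F$. There is a homomorphism $\delta:G_F\to\mathbb Z$ with $\delta(\bar z)>0$ whenever $z\in F$ and $\bar z\ne0$.*

*Proof.* Let $z_1,\dots,z_l$ be the generators with nonzero image. Suppose that $\sum_j\lambda_j\bar z_j$ is torsion, with $\lambda_j\in\mathbb N$ and, say, $\lambda_1>0$. After multiplying the coefficients, $c+\sum_j\lambda_jz_j=c$ for some $c\in F$. By (L1), $c+z_1=c$, which contradicts $\bar z_1\ne0$.

So the images of the $z_j$ in $G_F\otimes\mathbb Q$ satisfy no nontrivial nonnegative linear relation. By Gordan's alternative, some rational functional is positive on all of them. Clearing denominators gives $\delta$. ∎

**Lemma 7.** *In a commutative monoid satisfying (L2), suppose that $x+c=y+c$, with $c\le jx$ and $c\le jy$ for some $j\ge1$. Then $x=y$.*

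*Proof.* Since $c\le jx$, we have $(j+1)x=jx+y$. If $j\ge2$, then $u=jx$ and $v=(j-1)x+y$ satisfy $2u=u+v=2v$. So $u=v$, which is the same equation with $j-1$ in place of $j$. Descending, we reach $2x=x+y$. By symmetry $2y=x+y$, and (L2) gives $x=y$. ∎

**Proof of Theorem 1.** The implication (2)⇒(1) is immediate. The implication (1)⇒(3) follows from Prop. 2, since both laws pass to submonoids.

Assume (3). By Prop. 3, it suffices to find finitely many homomorphisms from $M$ to monoids $\overline D_n$ that separate points.

For $x\in M$, let $F_x=\{z:z\le jx\text{ for some }j\}$. A sum lies in $F_x$ exactly when both summands do. Hence $F_x$ is generated by the generators of $M$ that it contains, and there are only finitely many such submonoids. Moreover, every homomorphism $F_x\to D_n$ extends to $M\to\overline D_n$ by taking the value $\infty$ outside $F_x$.

Fix $F=F_x$, and take $\delta$ from Lemma 6. Write $G_F$ as a finite direct sum of nontrivial cyclic groups, with coordinate maps $\chi$. Embed $\mathbb N$ in $D_2$ by $j\mapsto(0,j)$. We use the following homomorphisms on $F$, extended to $M$ as above:

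- $z\mapsto\delta(\bar z)\in\mathbb N$;
- for each $\chi:G_F\to\mathbb Z$, the map $z\mapsto\chi(\bar z)+N\delta(\bar z)\in\mathbb N$, with $N$ large enough that it is nonnegative on the generators;
- for each $\chi:G_F\to\mathbb Z/n$, the map sending $z$ to the class of $(p,q)$ in $D_n$ with $p+q=n\delta(\bar z)$ and $p\equiv\chi(\bar z)\pmod n$.

The last class exists. If $\bar z=0$, it is $(0,0)$. Otherwise $n\delta(\bar z)\ge n$, so every residue of $p$ is available.

Suppose that all these maps, for all $F$, agree on $x$ and $y$. Their finite values show that $y\in F_x$ and $x\in F_y$, so $F_x=F_y=:F$. They also determine every coordinate $\chi$, so $\bar x=\bar y$ in $G_F$. Thus $x+c=y+c$ for some $c\in F$, and Lemma 7 gives $x=y$. ∎

**Proof of Corollary 1.** Every consequence of the two laws holds in $\mathcal M$ by Prop. 2. Any other rule fails for finitely many elements of some commutative monoid that satisfies both laws. Apply Thm. 1 to the submonoid they generate. ∎

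**Proof of Corollary 2.** Let $a,b$ be the types of $A,B$. The set $\{m\ge1:ma=mb\}$ is closed under addition. If it contains $m<m'$, put $c=ma=mb$. Then
$$(m'-m)a+c=(m'-m)b+c,$$
so it contains $m'-m$ by Prop. 2 and Lemma 7. If it is nonempty, it therefore consists of the multiples of its least element.

For $n=1$, take $A=B$. For $n\ge2$, realize $D_n$ by Prop. 3, and let $A$ and $B$ correspond to $(1,0)$ and $(0,1)$. Then $A^m\cong B^m$ if and only if $(m,0)\sim(0,m)$, that is, if and only if $n$ divides $m$. ∎
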